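# ACCELERATED COMPOSITE OPTIMIZATION WITH THE LIPSCHITZ CONSTANT OF THE OPTIMAL SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, up to logarithmic factors, the Lasso can be solved in as few matrix-vector products as FISTA is guaranteed to need when it is told the support of the solution. For an arbitrary matrix $A$ and a solution $x^*$ with unknown support $S$, a randomized accelerated method with coordinatewise backtracking finds an $\epsilon$-optimal point using $\tilde O(1+\|A_S\|\,\|x^0-x^*\|/\sqrt\epsilon)$ products with $A$ and $A^\top$. The columns outside $S$ enter only through logarithms. No restricted isometry, incoherence or strict complementarity is assumed, and there is no initial identification phase. The result holds for composite problems with a block separable nonsmooth term and a known matrix bound on the curvature. It also gives linear convergence under quadratic growth, and it attains the accelerated rate of the best diagonal preconditioner on quadratic problems without computing that preconditioner. Randomization is necessary: on some Lasso problems in $n$ variables, where our method needs polylogarithmically many gradients, every deterministic first-order method needs $\Omega(n^{1/5})$.

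**Key words.** Convex programming, accelerated first-order method, backtracking, local Lipschitz constant, Lasso, diagonal preconditioning, oracle complexity.

**1. Introduction.** In large sparse recovery problems the data matrix is often available only as an operator, or is spread over many processors. The cost of a first-order method is then the number of times the matrix is applied. We study this number for the composite problem

$$\min\Big\{F(x)\equiv f(x)+g(x):x\in\mathbb R^n\Big\},\qquad g(x)=\sum_{i=1}^m g_i(x_i),\tag{1.1}$$

where $f$ is smooth and convex and $g$ is convex and separable over blocks of variables. The main example is the Lasso,

$$F(x)=\tfrac12\|Ax-b\|^2+\rho\|x\|_1 .\tag{1.2}$$

Accelerated gradient methods [22, 28], including FISTA [3], solve (1.2) to accuracy $\epsilon$ in $O(\|A\|\,\|x^0-x^*\|/\sqrt\epsilon)$ iterations. Scheinberg, Goldfarb and Bai [25] observed that $\|A\|^2$ can badly overestimate the curvature that matters. They designed a backtracking scheme whose complexity depends on an average of *local composite Lipschitz constants* at the iterates. Their Example 2.5 bounds this constant by $\|A_S\|^2$ at a point with support $S$ whose other coordinates satisfy the optimality conditions. Here $A_S$ consists of the columns indexed by $S$. They left open whether such local estimates lead to better a priori bounds, since this requires control of the iterates. The difficulty is that early iterates may be dense and may meet the full curvature of $A$.

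We prove that the constant at the solution suffices for a global bound. Throughout, $\tilde O$ hides factors polylogarithmic in the dimension, the inverse failure probability, and ratios such as $\|A\|^2R^2/\epsilon$, where $R$ is any known bound on the distance to the solution. For the Lasso our results are as follows.

- A randomized method reaches accuracy $\epsilon$ after
$$\tilde O\big(1+\|A_S\|\,\|x^0-x^*\|/\sqrt\epsilon\big),\qquad S=\operatorname{supp}x^*,\tag{1.3}$$
matrix-vector products, storing a constant number of vectors (Theorems 3.10 and 4.3).
- Under quadratic growth with constant $\alpha$, each halving of the error costs $\tilde O(1+\|A_S\|/\sqrt\alpha)$ products (Corollary 4.4).
- No deterministic method that sees $f$ through its values and gradients satisfies (1.3) (Theorem 5.1). This includes the backtracking FISTA of [25] with any deterministic rule for the trial steps.

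Constants of the type $\|A_S\|^2$ are familiar from local convergence theory, where they apply once the support has been identified [4, 13, 18]. The time to identification depends on the other columns and on a complementarity margin. Global results under restricted eigenvalue conditions [1, 20] need control of *all* column submatrices of a certain size. Methods in the $\ell_1$ geometry have error of order $\|x^*\|_1^2/k^2$ after $k$ steps for normalized columns [24]. Recent work obtains errors of order $\|x^*\|_1^2/k^3$ in related settings [15, 21]. These bounds are incomparable with (1.3) in general, and can exceed it by a power of $|S|$ (Example 2.5).

Accelerated coordinate descent [10] does have a bound that involves only the columns in $S$, but each of its passes over the data consists of $n$ sequential column operations. When columns are cheap to access we therefore claim no gain in total arithmetic. The gain is in operator applications and sequential rounds.

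Our method keeps a separate step size for each block, and several of its ingredients are borrowed. The outer iteration is accelerated dual averaging [24, 28]. The weights accumulate squares as in AdaGrad [8] and its accelerated variants [9], and the prox function is an entropy of the kind used in [12, 26]. Comparator-adaptive online learning [5] can exploit sparsity of the solution, but it needs a bound on the range of the gradient in every coordinate. Backtracking over diagonal step sizes was proposed in [17]. Our random probes and their trace potential come from positive semidefinite programming [2] and spectral filtering in robust statistics [6, 7]. Related reweighting, applied to rows, appears in [16]. What is new is an accounting under which all reductions of the step sizes are paid for by the curvature on $S$ alone, together with an averaging step that makes this compatible with acceleration.

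Section 2 fixes the assumptions and defines the constants. Section 3 presents and analyzes the method. Section 4 treats arbitrary starting points and linear convergence. Section 5 proves the lower bound.

**2. Preliminary results.** We write $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^{n_i}$ and $\sum_i n_i=n$. For the Lasso every block is a scalar. Vector norms are Euclidean and matrix norms are spectral unless indicated otherwise. We set $\operatorname{supp}x=\{i:x_i\ne0\}$ and $\|v\|_H^2=\langle v,Hv\rangle$.

ASSUMPTION 2.1. *Each $g_i$ is proper, closed and convex. The function $f:\mathbb R^n\to\mathbb R$ is differentiable, and there are a symmetric matrix $H\succeq0$ and a known $L>0$ with $\|H\|\le L$ such that*

$$0\le f(u)-f(y)-\langle\nabla f(y),u-y\rangle\le\tfrac12\|u-y\|_H^2,\qquad\forall u,y\in\mathbb R^n.\tag{2.1}$$

If $f(x)=h(Ax)$ with $h$ convex and $\nabla h$ 1-Lipschitz, then (2.1) holds with $H=A^\top A$. An *operator call* is an evaluation of $\nabla f$ or a product of $H$ with a vector. For quadratic $f$ with Hessian $H$ the two are equivalent. We assume exact arithmetic, access to Gaussian random variables, and the ability to solve convex problems in a single block involving $g_i$.

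DEFINITION 2.2. *For a vector of step sizes $\mu\in\mathbb R_+^m$, let $D(\mu)$ be the diagonal matrix that multiplies block $i$ by $\mu_i$, and let*

$$M(\mu):=D(\mu)^{1/2}HD(\mu)^{1/2},\qquad \kappa(\mu):=\|M(\mu)\|=\|H^{1/2}D(\mu)H^{1/2}\|.$$

The condition $\kappa(\mu)=O(1)$ generalizes the scalar step size condition $\mu=O(1/\|H\|)$. The last formula shows that $\kappa$ is monotone, positively homogeneous and subadditive. For $\mu>0$ we also have

$$\|v\|_H^2\le\kappa(\mu)\sum_i\|v_i\|^2/\mu_i .\tag{2.2}$$

We will use the following inequality of Lieb and Thirring [19].

LEMMA 2.3. *For positive semidefinite matrices $K,M$ and a positive integer $p$, $\operatorname{tr}\big((KMK)^p\big)\le\operatorname{tr}(K^pM^pK^p)$.*

**2.1. Lipschitz constants on a support.** Our bounds are stated in terms of the following quantities, which depend only on a principal submatrix of $H$.

DEFINITION 2.4. *For $S\subseteq\{1,\dots,m\}$ let $L_S:=\max\{\|v\|_H^2:\|v\|\le1,\ \operatorname{supp}v\subseteq S\}$. Positive numbers $(d_i)_{i\in S}$ are admissible for $S$ if $\|v\|_H^2\le\sum_{i\in S}d_i\|v_i\|^2$ whenever $\operatorname{supp}v\subseteq S$. For $u$ with support $S$ set*

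$$L(u):=L_S,\qquad\Gamma(u):=\inf\Big\{\sum_{i\in S}d_i\|u_i\|^2:\ d\text{ is admissible for }S\Big\}.$$

For the Lasso $L_S=\|A_S\|^2$. In general $L_S=\kappa(\mathbf 1_S)$, where $\mathbf 1_S$ is the indicator vector of $S$, and any constant $d_i>L_S$ is admissible. Hence

$$L_{S\cup K}\le L_S+L_K,\qquad\Gamma(u)\le L(u)\|u\|^2 .\tag{2.3}$$

EXAMPLE 2.5. *Let $A$ consist of $s$ mutually orthogonal clusters, each made of $N$ nearly parallel unit columns. This is an idealization of deconvolution on a fine grid. Let $x^*$ have one entry equal to $1$ in each cluster and zeros elsewhere, and let $b=(1+\rho)Ax^*$. Then $x^*$ solves (1.2), $F(0)-F(x^*)=s/2$, $L(x^*)=1$ and $\|A\|^2\approx N$.*

*To reduce the initial gap by a constant factor, the bound for FISTA gives about $\sqrt N$ iterations. Replacing $\|A\|^2$ by the largest $s$-sparse eigenvalue gives $\sqrt{\min\{s,N\}}$. The rates $\|x^*\|_1^2/k^2$ and $\|x^*\|_1^2/k^3$ give $s^{1/2}$ and $s^{1/3}$. The bound (1.3) is polylogarithmic.*

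EXAMPLE 2.6. *Suppose the blocks are scalars. Nesterov's theorem [23], combined with semidefinite duality, states that for $Q\succeq0$ the least trace of a diagonal matrix dominating $Q$ is at most $\frac\pi2\max_{s_i=\pm1}\langle s,Qs\rangle$. Taking $Q=(u_iH_{ij}u_j)_{i,j\in S}$ gives*

$$\Gamma(u)\le\tfrac\pi2\max\{\|v\|_H^2:|v_i|=|u_i|\ \forall i\}.$$

*Consequently, if $\|v\|_H^2\le L_{\mathcal N}\,\mathcal N(v)^2$ for some norm $\mathcal N$ that is invariant under sign changes, then $\Gamma(u)\le\frac\pi2L_{\mathcal N}\,\mathcal N(u)^2$. A bound in terms of $\Gamma$ thus covers all weighted $\ell_p$ geometries, $1\le p\le\infty$, at once.*

We say that a vector $q$ has *price* $\sigma\ge0$ if $\langle q,v\rangle^2\le\sigma\|v\|_H^2$ for all $v$. The next lemma is the only way in which the unknown support enters the analysis.

LEMMA 2.7. *If $q$ has price $\sigma$ and $d$ is admissible for $S$, then $\sum_{i\in S}\|q_i\|^2/d_i\le\sigma$. In particular, $\sum_{i\in S}\|q_i\|^2\le L_S\sigma$ and $\|q\|^2\le L\sigma$.*

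*Proof.* Take $v_i=q_i/d_i$ for $i\in S$ and $v_i=0$ otherwise. With $a=\sum_{i\in S}\|q_i\|^2/d_i$ we have $\langle q,v\rangle=a$ and $\|v\|_H^2\le a$, so $a^2\le\sigma a$. For the remaining claims let all $d_i$ decrease to $L_S$. □

**3. An accelerated method with coordinatewise backtracking.** Ordinary backtracking shortens the step in all coordinates when it meets large curvature. We want to shorten it only in the coordinates responsible, and to treat all directions of large curvature at the same time. The following routine finds these coordinates.

Let $p$ be the smallest positive even integer with $2^p\ge n$. The inputs are step sizes $\mu\ge0$, capacities $e\in\mathbb R^m_+$ with $e_i>0$ whenever $\mu_i>0$, and a threshold $\theta>0$.

ALGORITHM 3.1.

> *Probe*$(\mu,e,\theta)$
>
> (1) Draw $\xi\sim N(0,I_n)$. Set $v:=D(\mu)^{1/2}M(\mu)^{p/2-1}\xi$, $c:=Hv$ and $s:=\langle v,c\rangle$.
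>
> (2) If $\sum_i\mu_i\|c_i\|^2\le\theta s$, set $\lambda:=0$. Otherwise find $\lambda>0$ with
> $$\sum_i\mu_i\min\{\|c_i\|^2,\ e_i^2/\lambda\}=\theta s .$$
>
> (3) Return $q:=\sqrt\lambda\,c$ and $\sigma:=\lambda s$.

In the second case of step (2) we have $c\ne0$, so $s>0$. The left side decreases continuously from $\sum_i\mu_i\|c_i\|^2$ to $0$, so $\lambda$ exists, and it can be found by sorting. A probe costs $p/2$ products with $H$. We call block $i$ *saturated* if $\|q_i\|\ge e_i$.

LEMMA 3.2. *The vector $q$ returned by a probe has price $\sigma$, and*

$$\sum_i\mu_i\min\{\|q_i\|^2,e_i^2\}=\theta\sigma .\tag{3.1}$$

*Proof.* By the Cauchy–Schwarz inequality, $\langle q,u\rangle^2=\lambda\langle Hv,u\rangle^2\le\lambda s\|u\|_H^2$. Identity (3.1) is trivial if $\lambda=0$, and otherwise it is the equation of step (2) multiplied by $\lambda$. □

Shortening the steps of the saturated blocks quickly removes all large curvature.

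LEMMA 3.3. *Let $\kappa(\mu^0)\le4\chi\theta$ with $\chi\ge1$. For $j=0,\dots,r-1$, call Probe$(\mu^j,e^j,\theta)$ with a fresh $\xi$, where $e^j$ depends only on the past. Then choose $\mu^{j+1}$ so that $0\le\mu^{j+1}\le\mu^j$ and $\mu_i^{j+1}\le\mu_i^j/\sqrt2$ for every saturated $i$. Then*

$$\Pr\big[\kappa(\mu^r)>4\theta\big]\le(2\chi)^p\exp(-r/24).$$

*Proof.* Let $T(\mu)=\operatorname{tr}M(\mu)^p$. Condition on the past and consider one call, which takes $\mu$ to $\mu'$ and has saturated set $B$. Write $M=M(\mu)$, $T=T(\mu)$ and $\zeta=M^{p/2}\xi=D(\mu)^{1/2}c$. Then $\nu_i:=\mathbb E\|\zeta_i\|^2$ is the trace of the $i$-th diagonal block of $M^p$, and $\sum_i\nu_i=T$.

We have $M(\mu')=KMK$, where $K$ multiplies block $i$ by $(\mu_i'/\mu_i)^{1/2}$, with the convention $0/0=0$. By Lemma 2.3 and $p\ge2$,

$$T(\mu')\le\sum_i(\mu_i'/\mu_i)^p\nu_i\le T-\tfrac12\sum_{i\in B}\nu_i .\tag{3.2}$$

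Suppose $T>(4\theta)^p$. In both cases of step (2) we have $\sum_{i\notin B}\mu_i\|c_i\|^2\le\theta s$, and $s=\langle\xi,M^{p-1}\xi\rangle$. Hölder's inequality gives $\operatorname{tr}M^{p-1}\le n^{1/p}T^{1-1/p}\le T/(2\theta)$. Therefore

$$\mathbb E\sum_{i\in B}\|\zeta_i\|^2\ge\operatorname{tr}M^p-\theta\operatorname{tr}M^{p-1}\ge T/2 .$$

Each $\zeta_i$ is a centered Gaussian vector, so $\mathbb E\|\zeta_i\|^4\le3\nu_i^2$. By the Cauchy–Schwarz inequality,

$$\frac{T^2}4\le\Big(\mathbb E\sum_{i\in B}\nu_i\Big)\Big(\sum_{i:\nu_i>0}\frac{\mathbb E\|\zeta_i\|^4}{\nu_i}\Big)\le3T\;\mathbb E\sum_{i\in B}\nu_i .$$

Together with (3.2) this gives $\mathbb E\,T(\mu')\le\frac{23}{24}T$.

Let $Y_j=T(\mu^j)$ if $T(\mu^j)>(4\theta)^p$, and $Y_j=0$ otherwise. By (3.2) the sequence $T(\mu^j)$ never increases, so $\mathbb EY_{j+1}\le\frac{23}{24}\mathbb EY_j$. Also $Y_0\le n(4\chi\theta)^p\le(2\chi)^p(4\theta)^p$. Since $\kappa(\mu^r)>4\theta$ implies $Y_r>(4\theta)^p$, Markov's inequality finishes the proof. □

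We now describe the subproblems. Translating the variables if necessary, assume that the starting point is $x^0=0$. Fix $R>0$ and an integer $J\ge1$, and set

$$X=\{u:\|u_i\|\le R\ \forall i\},\qquad\beta=2^{-J}R,\qquad\Lambda=J+2 .$$

The prox function of a block is $\phi(u_i)=\psi(\|u_i\|)$, where $\psi(r)=(r+\beta)\ln(1+r/\beta)$. We have $\psi'(r)=1+\ln(1+r/\beta)$ and $\psi''(r)=1/(r+\beta)$. In particular,

$$\|u_i\|\le\phi(u_i)\le\Lambda\|u_i\|\qquad\text{for }u\in X.\tag{3.3}$$

A *model* is a block separable, proper, closed convex function $P$ that is finite somewhere on $X$. For a model $P$ and weights $w_i\ge\beta L$ define

$$\Phi(P,w):=\min_{u\in X}\Big\{P(u)+\sum_iw_i\phi(u_i)\Big\}.$$

Let $z(P,w)$ be the unique minimizer, and let

$$\mu_i(P,w):=\frac{\|z_i(P,w)\|+\beta}{w_i}$$

be the associated step sizes. Since $\mu_i\le(R+\beta)/(\beta L)$, we always have

$$\kappa(\mu(P,w))\le2^J+1 .\tag{3.4}$$

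LEMMA 3.4. *Let $z=z(P,w)$ and $w'\ge w$. Then $\|z_i(P,w')\|\le\|z_i\|$ for all $i$, and for every $u\in X$,*

$$P(u)+\sum_iw_i'\phi(u_i)\ge\Phi(P,w)+\sum_i\Big[\frac{w_i\|u_i-z_i\|^2}{2(\max\{\|u_i\|,\|z_i\|\}+\beta)}+(w_i'-w_i)\|u_i\|\Big].\tag{3.5}$$

*Proof.* For $a\ge0$ the function $\psi(r)-r^2/(2(a+\beta))$ is convex and nondecreasing on $[0,a]$. Hence $\phi$ is strongly convex with modulus $1/(a+\beta)$ on the ball of radius $a$. Use this in each block with $a=\max\{\|u_i\|,\|z_i\|\}$. Optimality of $z_i$ and (3.3) then give (3.5).

Let $z'=z(P,w')$. If $w_i'=w_i$, then $z_i'=z_i$. Otherwise, adding the optimality inequalities of $z_i$ and $z_i'$ gives $(w_i'-w_i)(\phi(z_i')-\phi(z_i))\le0$, and so $\|z_i'\|\le\|z_i\|$. □

The next lemma replaces strong convexity of the prox function with respect to $\|\cdot\|_H$. It needs information only at the two endpoints of a step.

LEMMA 3.5. *Let $P$ and $P+\ell$ be models and let $w'\ge w$. Let $z,\mu$ correspond to $(P,w)$, and let $z',\mu'$ correspond to $(P+\ell,w')$. If $\kappa(\mu)$ and $\kappa(\mu')$ are at most $\bar\kappa>0$, then*

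$$\Phi(P+\ell,w')\ge\Phi(P,w)+\ell(z')+\frac{\|z'-z\|_H^2}{6\bar\kappa}.$$

*Proof.* Apply (3.5) with $u=z'$, and let $h_i=\|z_i'-z_i\|$. If $\|z_i'\|\le\|z_i\|$, the $i$-th bracket is at least $h_i^2/(2\mu_i)$. Otherwise $h_i^2\le4\|z_i'\|(\|z_i'\|+\beta)$, and the bracket is at least

$$\frac{w_i'h_i^2}{4(\|z_i'\|+\beta)}=\frac{h_i^2}{4\mu_i'}.$$

In both cases it is at least $h_i^2/(2\mu_i+4\mu_i')$. Since $\kappa(2\mu+4\mu')\le6\bar\kappa$, the claim follows from (2.2). □

A *backtracking step at level* $l\ge0$ is the update

$$(q,\sigma):=Probe\big(\mu(P,w),\,w,\,6\cdot2^l\big),\qquad w_i':=\big(w_i^2+\|q_i\|^2\big)^{1/2}.\tag{3.6}$$

Such a step raises $\Phi$ by at least $2^l$ times its price.

LEMMA 3.6. *After (3.6) we have $\mu(P,w')\le\mu(P,w)$, and $\mu_i(P,w')\le\mu_i(P,w)/\sqrt2$ for every saturated $i$. Moreover,*

$$\Phi(P,w')\ge\Phi(P,w)+2^l\sigma .$$

*Proof.* Let $z=z(P,w)$ and $z'=z(P,w')$. By Lemma 3.4, $\|z_i'\|\le\|z_i\|$. Also $w_i'\ge\sqrt2w_i$ for saturated $i$. This proves the claims about the step sizes.

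Put $b_i=\|z_i\|+\beta$, $h_i=\|z_i'-z_i\|$ and $\Delta_i=\frac13\min\{\|q_i\|^2/w_i^2,1\}$. Since $\sqrt{1+a}-1\ge\frac13\min\{a,1\}$ for $a\ge0$, we have $w_i'-w_i\ge w_i\Delta_i$. Apply (3.5) with $u=z'$, use $\|z_i'\|\ge\|z_i\|-h_i$, and minimize over $h_i$:

$$\Phi(P,w')-\Phi(P,w)\ge\sum_iw_i\Big[\frac{h_i^2}{2b_i}+\Delta_i(\|z_i\|-h_i)\Big]\ge\sum_iw_i\Big[\Delta_i\|z_i\|-\frac{b_i\Delta_i^2}2\Big].$$

As $\Delta_i\le1/3$, the right side is at least

$$\sum_iw_i\Delta_i\Big(\frac56b_i-\beta\Big)=\sum_i\Big(\frac5{18}\mu_i-\frac{\beta}{3w_i}\Big)\min\{\|q_i\|^2,w_i^2\}\ge\frac53\,2^l\sigma-\frac{\|q\|^2}{3L}.$$

The last step uses (3.1) and $w_i\ge\beta L$. By Lemma 2.7, $\|q\|^2\le L\sigma$, so this is at least $2^l\sigma$. □

One difficulty remains. After a new gradient is added to the model, $\kappa$ may jump to about $2^J$. Backtracking brings it down, but the gain in Lemma 3.6 is measured from trial points that are too unstable to be used as iterates. If we discarded them, that gain could not be set against the price. We therefore lower $\kappa$ by a factor of two at a time, and keep the trial point of level $l$ with weight

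$$\pi_l=2^{-l-1}\quad(0\le l<J),\qquad\pi_J=2^{-J}.$$

These weights sum to one. They are large enough to pay for the probes and small enough to offset the instability. Set

$$\gamma=\frac1{36\Lambda},\qquad r_k=\big\lceil24\ln(2\cdot4^pJk^2/\delta)\big\rceil,$$

where $\delta\in(0,1)$ is the allowed failure probability. We assume that $g$ is finite somewhere on $X$.

ALGORITHM 3.7.

> *Accelerated method with coordinatewise backtracking*
>
> 0\. Set $z^0=x^0=0$, $P_0=0$, $t_1=1$, and $w_i=\beta L$ for all $i$.
>
> 1\. For $k=1,2,\dots$ do
>
> (1) Set $y^k:=x^{k-1}+(z^{k-1}-x^{k-1})/t_k$ and $P_k:=P_{k-1}+\gamma t_k\ell_k$, where
> $$\ell_k(u):=f(y^k)+\langle\nabla f(y^k),u-y^k\rangle+g(u).$$
>
> (2) Set $z^{k,J}:=z(P_k,w)$. For $l=J-1,\dots,0$, update $w$ by $r_k$ backtracking steps (3.6) at level $l$ with $P=P_k$, and then set $z^{k,l}:=z(P_k,w)$.
>
> (3) Set $z^k:=z^{k,0}$, $\hat z^k:=\sum_{l=0}^J\pi_lz^{k,l}$, and
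> $$x^k:=x^{k-1}+(\hat z^k-x^{k-1})/t_k,\qquad t_{k+1}:=\Big(1+\sqrt{1+4t_k^2}\Big)/2 .$$

Let $\mu^{k,l}$ and $\Phi^{k,l}$ be the values of $\mu(P_k,w)$ and $\Phi(P_k,w)$ when $z^{k,l}$ is recorded. The initial values are $\mu_i^{0,0}=1/L$ and $\Phi^{0,0}=0$. Let $\tau_k$ be the sum of the prices of all probes in the first $k$ iterations, with $\tau_0=0$. With $t_0=0$ we have the usual relations $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge(k+1)/2$ for $k\ge1$.

LEMMA 3.8. *With probability at least $1-\delta$,*

$$\kappa(\mu^{k,l})\le24\cdot2^l\qquad\text{for all }k\ge1,\ 0\le l\le J.\tag{3.7}$$

*Proof.* For $l=J$ this follows from (3.4). Suppose it holds at level $l+1$ of iteration $k$. By Lemma 3.6 we may apply Lemma 3.3 with $\theta=6\cdot2^l$ and $\chi=2$. The bound then fails at level $l$ with conditional probability at most $\delta/(2Jk^2)$. Now sum over $l$ and $k$. □

LEMMA 3.9. *If (3.7) holds, then $\Phi^{k,0}\ge\gamma t_k^2F(x^k)+\tau_k/2$ for all $k\ge1$.*

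*Proof.* Let $\sigma^{k,l}$ be the total price at level $l$ of iteration $k$. Lemma 3.6 gives $\Phi^{k,l}-\Phi^{k,l+1}\ge2^l\sigma^{k,l}$. Since $\sum_{j>l}\pi_j=2^{-l-1}$ for $l<J$,

$$\Phi^{k,0}-\sum_{l=0}^J\pi_l\Phi^{k,l}=\sum_{l=0}^{J-1}2^{-l-1}\big(\Phi^{k,l}-\Phi^{k,l+1}\big)\ge\frac{\tau_k-\tau_{k-1}}2 .\tag{3.8}$$

We have $\kappa(\mu^{k-1,0})\le24$, also for $k=1$. Hence Lemma 3.5 gives, for every $l$,

$$\Phi^{k,l}\ge\Phi^{k-1,0}+\gamma t_k\ell_k(z^{k,l})+\frac{\|z^{k,l}-z^{k-1}\|_H^2}{144\cdot2^l}.\tag{3.9}$$

Since $\sum_l\pi_l2^l=\Lambda/2$, the triangle and Cauchy–Schwarz inequalities give

$$\|\hat z^k-z^{k-1}\|_H^2\le\frac\Lambda2\sum_l\pi_l2^{-l}\|z^{k,l}-z^{k-1}\|_H^2 .$$

Average (3.9) with the weights $\pi_l$, use convexity of $\ell_k$, and add (3.8). As $1/(72\Lambda)=\gamma/2$, we obtain

$$\Phi^{k,0}-\frac{\tau_k}2\ge\Phi^{k-1,0}-\frac{\tau_{k-1}}2+\gamma t_k\ell_k(\hat z^k)+\frac\gamma2\|\hat z^k-z^{k-1}\|_H^2 .\tag{3.10}$$

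For $k>1$, induction and $F\ge\ell_k$ give $\Phi^{k-1,0}-\tau_{k-1}/2\ge\gamma(t_k^2-t_k)\ell_k(x^{k-1})$. For $k=1$ this term is zero and $x^1=\hat z^1$. Moreover $\hat z^k-z^{k-1}=t_k(x^k-y^k)$. By convexity of $\ell_k$ and (2.1), the right side of (3.10) is therefore at least

$$\gamma t_k^2\Big[\ell_k(x^k)+\tfrac12\|x^k-y^k\|_H^2\Big]\ge\gamma t_k^2F(x^k).\qquad\square$$

We state the main theorem in the original variables.

THEOREM 3.10. *With probability at least $1-\delta$, Algorithm 3.7 started at $x^0$ satisfies*

$$F(x^k)-F(u)\le\frac{72\Lambda^3\big(\Gamma(u-x^0)+2^{-J}nLR^2\big)}{(k+1)^2}\tag{3.11}$$

*simultaneously for all $k\ge1$ and all $u$ with $\max_i\|u_i-x_i^0\|\le R$. Iteration $k$ uses one gradient and $Jr_kp/2$ products with $H$.*

*In particular, with $J=\lceil\log_2(2+nLR^2/\epsilon)\rceil$, the method reaches $F(x^k)\le F(u)+\epsilon$ within*

$$\tilde O\Big(1+\sqrt{\Gamma(u-x^0)/\epsilon}\Big)$$

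*operator calls.*

*Proof.* Take $x^0=0$ and $u\in X$ with $F(u)<\infty$. Let $d$ be admissible for $S=\operatorname{supp}u$, and let $w$ be the weights after iteration $k$. The number $a_i:=w_i^2-(\beta L)^2$ is the sum of $\|q_i\|^2$ over all probes so far. By Lemmas 3.2 and 2.7, $\sum_{i\in S}a_i/d_i\le\tau_k$. Since $w_i\le\beta L+\sqrt{a_i}$,

$$\sum_iw_i\|u_i\|\le\beta LnR+\Big(\tau_k\sum_{i\in S}d_i\|u_i\|^2\Big)^{1/2}.$$

We also have $P_k\le\gamma\sum_{j\le k}t_jF=\gamma t_k^2F$. Using (3.3) and taking the infimum over $d$ gives

$$\Phi^{k,0}\le\gamma t_k^2F(u)+\Lambda2^{-J}nLR^2+\Lambda\sqrt{\tau_k\Gamma(u)} .$$

The last term is at most $\tau_k/2+\Lambda^2\Gamma(u)/2$. On the event (3.7) we compare with Lemma 3.9, and the total price $\tau_k$ cancels. As $\Lambda\ge2$,

$$\gamma t_k^2\big(F(x^k)-F(u)\big)\le\frac{\Lambda^2}2\big(\Gamma(u)+2^{-J}nLR^2\big).$$

Since $\gamma t_k^2\ge(k+1)^2/(144\Lambda)$, this proves (3.11). For the stated $J$ we have $2^{-J}nLR^2\le\epsilon$, so it suffices that $k^2\ge72\Lambda^3(1+\Gamma(u)/\epsilon)$. □

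For $x^0=0$ and $u=x^*$, (2.3) turns this into $\tilde O\big(1+\sqrt{L(x^*)\|x^*\|^2/\epsilon}\big)$ operator calls. The algorithm is given neither the support of $x^*$, nor its size, nor $L(x^*)$.

**3.1. The Lasso and related problems.** For the Lasso and the group Lasso started at zero, one may take $R=\|b\|^2/(2\rho)$. Up to a constant, block $i$ of $P_k$ is $\langle c_i,u_i\rangle+\rho_k\|u_i\|$, where $c=\gamma\sum_{j\le k}t_j\nabla f(y^j)$ and $\rho_k=\gamma t_k^2\rho$. The subproblem is solved by the shrinkage formula

$$z_i(P_k,w)=-\frac{c_i}{\|c_i\|}\min\Big\{R,\ \beta\exp\Big(\frac{(\|c_i\|-\rho_k-w_i)_+}{w_i}\Big)-\beta\Big\},$$

with $z_i=0$ if $c_i=0$. Thus the method stores a constant number of vectors and does $O(n\log n)$ additional work per operator call. For $\ell_1$-regularized logistic regression the same implementation applies with $H=A^\top A/4$.

The point $u$ in Theorem 3.10 need not be a minimizer. This is useful when the solution is dense but some nearly optimal point has a well conditioned support. It is also useful for smoothing. Consider $\|Ax-b\|+\rho\|x\|_1$, which is treated in [25, Section 5.4]. Replacing the norm by its Huber approximation with parameter $\epsilon$ changes the objective by at most $\epsilon/2$ and gives $H=A^\top A/\epsilon$. Taking for $u$ a solution $x^*$ of the unsmoothed problem, we reach accuracy $\epsilon$ in $\tilde O(1+\|A_S\|\,\|x^*\|/\epsilon)$ products.

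**4. Warm starts and linear convergence.** If $x^0$ is dense, then $\Gamma(x^*-x^0)$ involves columns outside the optimal support. We show that $x^0$ can first be replaced by a point whose support has a small Lipschitz constant, while at most doubling its distance to $x^*$. As in the filters of [6], the mass removed from the correct support is charged to the mass that lies outside it. Let $0<\hat L\le L$.

ALGORITHM 4.1.

> *Prune*$(x,\hat L)$
>
> 0\. Set $K:=\operatorname{supp}x$, and $e_i:=\hat L\|x_i\|$, $a_i:=0$ for all $i$.
>
> 1\. Repeat $\lceil24(p\ln(2L/\hat L)+\ln(1/\delta))\rceil$ times:
>
> (1) Set $(q,\sigma):=Probe(\mathbf 1_K/\hat L,\,e,\,3)$.
>
> (2) For each $i\in K$, add $\|q_i\|^2$ to $a_i$, and remove $i$ from $K$ if $a_i\ge e_i^2$.
>
> 2\. Return $\tilde x$, which equals $x$ on $K$ and is zero elsewhere.

LEMMA 4.2. *For every $u$ with $L(u)\le\hat L$ we have $\|\tilde x-u\|\le2\|x-u\|$. With probability at least $1-\delta$, $L(\tilde x)\le12\hat L$.*

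*Proof.* Saturated blocks are removed, and $\kappa(\mathbf 1_K/\hat L)=L_K/\hat L$. So the second claim is Lemma 3.3 with $\theta=3$ and $\chi=L/\hat L$.

Let $S=\operatorname{supp}u$ and $\eta^2=\sum_{i\notin S}\|x_i\|^2\le\|x-u\|^2$, and let $\tau$ be the total price. Multiply (3.1) by $\hat L$ and sum over the probes. A block $i\notin S$ contributes at most $2e_i^2$: at most $e_i^2$ before the probe that removes it, and at most $e_i^2$ in that probe. By Lemma 2.7 the blocks of $S$ together contribute at most $\hat L\tau$. Thus

$$3\hat L\tau\le2\hat L^2\eta^2+\hat L\tau,\qquad\text{that is,}\qquad\tau\le\hat L\eta^2 .$$

Let $S'$ be the set of removed blocks that belong to $S$. By Lemma 2.7 again,

$$\hat L^2\sum_{i\in S'}\|x_i\|^2\le\sum_{i\in S}a_i\le\hat L\tau\le\hat L^2\eta^2 .$$

Setting blocks outside $S$ to zero does not increase the distance to $u$. Setting the blocks of $S'$ to zero moves the point by at most $\eta$. □

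THEOREM 4.3. *Let $F(u)<\infty$, $L(u)\le\hat L$ and $\|x^0-u\|\le R$. Run Algorithm 3.7 from $\tilde x=Prune(x^0,\hat L)$ with radius $2R$. With probability at least $1-2\delta$, for all $k\ge1$,*

$$F(x^k)-F(u)\le\frac{72\Lambda^3\big(52\hat L\|x^0-u\|^2+2^{2-J}nLR^2\big)}{(k+1)^2}.$$

*Proof.* By Lemma 4.2, $\|u-\tilde x\|\le2\|u-x^0\|\le2R$. If $L(\tilde x)\le12\hat L$, then (2.3) gives $L(u-\tilde x)\le13\hat L$, and hence $\Gamma(u-\tilde x)\le52\hat L\|x^0-u\|^2$. Now apply Theorem 3.10. □

Knowledge of $\hat L$ can be dispensed with. Take $J=\lceil\log_2(2+4nLR^2/\epsilon)\rceil$, run the method simultaneously for $\hat L=2^{-j}L$, $j=0,\dots,J$, and keep the point with the least value of $F$. One of these choices satisfies $L(u)\le\hat L\le\max\{2L(u),\epsilon/R^2\}$. At the cost of a factor $J+1$, this proves (1.3) for every starting point.

COROLLARY 4.4. *Let $x^*$ be a minimizer with $L(x^*)\le\hat L$, and let $F(x^0)-F(x^*)\le\Delta$. Suppose that $F(x)-F(x^*)\ge\frac\alpha2\|x-x^*\|^2$ whenever the left side is at most $\Delta$. Given $\hat L$, $\alpha>0$, $\Delta$ and $\epsilon\le\Delta/2$, an $\epsilon$-optimal point can be found with probability $1-\delta$ in*

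$$\tilde O\Big(\big(1+\sqrt{\hat L/\alpha}\,\big)\log(\Delta/\epsilon)\Big)$$

*operator calls.*

*Proof.* Let $\epsilon_j=2^{-j}\Delta$. Stage $j\ge1$ starts from a point with gap at most $2\epsilon_j$, whose squared distance to $x^*$ is at most $R^2:=4\epsilon_j/\alpha$. By Theorem 4.3 with $J=\lceil\log_2(2+16nL/\alpha)\rceil$, the gap falls to $\epsilon_j$ in $O\big(\Lambda^{3/2}(1+\sqrt{\hat L/\alpha})\big)$ iterations. Use $\lceil\log_2(\Delta/\epsilon)\rceil$ stages and divide the failure probability among them. □

**4.1. Diagonal preconditioning.** Theorem 3.10 also has consequences when nothing is sparse.

COROLLARY 4.5. *Let the blocks be scalars, and let $f$ be quadratic with Hessian $H\succeq\alpha I$, $\alpha>0$. Suppose that $H\preceq D\preceq\bar\kappa H$ for some unknown diagonal matrix $D$. Given $\bar\kappa$, $\alpha$, $\Delta\ge F(x^0)-F(x^*)$ and $\epsilon\le\Delta/2$, an $\epsilon$-optimal point can be found with probability $1-\delta$ in $\tilde O(\sqrt{\bar\kappa}\log(\Delta/\epsilon))$ operator calls. The ratio $L/\alpha$ enters only logarithmically.*

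*Proof.* For every $x$,

$$\Gamma(x^*-x)\le\|x^*-x\|_D^2\le\bar\kappa\|x^*-x\|_H^2\le2\bar\kappa\big(F(x)-F(x^*)\big).$$

Restart as in Corollary 4.4, without pruning. By Theorem 3.10 each stage takes $O(\Lambda^{3/2}\sqrt{\bar\kappa})$ iterations. □

The smallest valid $\bar\kappa$ is the condition number of $H$ after optimal diagonal scaling. For comparison, multidimensional backtracking [17] needs $O(\sqrt n\,\bar\kappa)$ accepted steps per halving of the error, and online scaling [11] needs $O(\bar\kappa)$ asymptotically. Both also apply to nonquadratic $f$ without access to $H$. Computing a nearly optimal $D$ by the method of [14] takes $\tilde O(\bar\kappa^{3/2})$ products. The square roots in Corollaries 4.4 and 4.5 cannot be improved, since the dependence on the square root of the condition number is necessary even for randomized methods on unconstrained quadratics [27].

**5. A lower bound for deterministic methods.** A *deterministic first-order method* produces points $x^1,x^2,\dots$, where $x^j$ may depend in any way on $n$, on $g$, and on the values and gradients of $f$ at $x^1,\dots,x^{j-1}$. Every trial point of a line search is counted, and so is the output. We show that no such method attains (1.3), even when the columns are normalized up to a constant factor.

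THEOREM 5.1. *Let $\rho\ge0$, $k\ge1$ and $n\ge576k^5$. For every deterministic first-order method there is a problem (1.2) in $n$ variables, with squared column norms in $[\frac12,2]$ and a unique solution $x^*$, such that*

$$L(x^*)\le2,\qquad\|x^*\|^2\le3n,\qquad F(0)-F(x^*)=\frac n2,\qquad F(x^k)-F(x^*)\ge\frac n4 .$$

*Proof.* We build the instance while the method runs. Let $\mathbf 1$ be the all-ones vector and $u^0=\mathbf 1$. When the method announces $x^j$, $1\le j\le k$, choose a vertex $d^j$ of the polytope

$$\big\{d:\ d\perp\mathbf 1,d^1,\dots,d^{j-1},x^1,\dots,x^j,\quad-u^{j-1}\le d\le u^{j-1}/k\big\},$$

and set $u^j=u^{j-1}+d^j$. By induction, the entries of $u^j$ lie in $[0,(1+1/k)^j]\subset[0,3]$. Each polytope therefore contains $0$. Moreover $\operatorname{supp}u^j\subseteq\operatorname{supp}u^{j-1}$, $\langle\mathbf 1,u^j\rangle=n$ and $\|u^j\|^2\ge n$. The solution will be $x^*=u^k$. Let $S$ be its support, and note that $\|x^*\|^2\le3\langle\mathbf 1,x^*\rangle=3n$.

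*The matrix.* Put $q^j=u^{j-1}-kd^j$, whose entries lie in $[0,3k]$. The polytope has at most $2k$ equality constraints, so all but at most $2k$ entries of $d^j$ are at a bound. At an upper bound $q^j$ vanishes, and at a lower bound $u^j$ vanishes. Hence

$$\|q^j_S\|^2\le18k^3,\qquad0\le\langle q^j,u^j\rangle=\|u^{j-1}\|^2-k\|d^j\|^2\le18k^2 .$$

In particular $\|d^j\|^2\ge(n-18k^2)/k\ge18k$. Define

$$v^j:=q^j-\frac{\langle q^j,u^j\rangle}{\|d^j\|^2}d^j=u^{j-1}-\alpha_jd^j,\qquad\alpha_j:=\frac{\|u^{j-1}\|^2}{\|d^j\|^2}.$$

Then $\|v^j-q^j\|^2\le18k^3$. So $\|v_S^j\|^2$, and the square of each entry of $v^j$, are at most $72k^3$. Let $v^0=0$, $h^j=v^j-v^{j-1}$, $\omega=1/(288k^4)$, and

$$H=I-\sum_{j=1}^k\frac{d^j(d^j)^\top}{\|d^j\|^2}+\omega\sum_{j=1}^kh^j(h^j)^\top .$$

The first two terms form an orthogonal projection. Both $\|h_S^j\|^2$ and the squared entries of $h^j$ are at most $288k^3$. Therefore $L_S\le2$ and $H_{ii}\le2$. Also $H_{ii}\ge1-9k/(18k)=1/2$.

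The vectors $\mathbf 1,d^1,\dots,d^k$ are mutually orthogonal, so $\langle v^j,x^*\rangle=\|u^{j-1}\|^2-\alpha_j\|d^j\|^2=0$. This gives $Hx^*=\mathbf 1$. A vector in the kernel of $H$ is a combination of the $d^l$ that is orthogonal to every $v^j$. Since $\langle v^j,d^l\rangle=0$ for $l>j$ and $\langle v^j,d^j\rangle\ne0$, such a vector is zero. Thus $H\succ0$.

Take $A=H^{1/2}$ and $b=(1+\rho)Ax^*$. Then

$$f(x)=\tfrac12\|x\|_H^2-(1+\rho)\langle\mathbf 1,x\rangle+\tfrac12(1+\rho)^2n .$$

Because $\|x\|_1\ge\langle\mathbf 1,x\rangle$,

$$F(x)-F(x^*)\ge\tfrac12\|x\|_H^2-\langle\mathbf 1,x\rangle+\frac n2=\tfrac12\|x-x^*\|_H^2,\tag{5.1}$$

with equality for $x\ge0$. So $x^*$ is the unique solution and $F(0)-F(x^*)=n/2$.

*Consistency of the answers.* For $j>t$, both $d^j$ and $h^j=(1+\alpha_{j-1})d^{j-1}-\alpha_jd^j$ are orthogonal to $x^t$. Hence $Hx^t$, $f(x^t)$ and $\nabla f(x^t)$ are determined by $x^t$ and $d^1,\dots,d^t$. They can be reported to the method before it chooses $x^{t+1}$.

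*The error.* Let $x=x^k$. Since $d^k\perp x$, we have $\langle u^k,x\rangle=\langle v^k,x\rangle$. The identity $u^{j-1}=(v^j+\alpha_ju^j)/(1+\alpha_j)$ shows that $\mathbf 1$ is a convex combination of $v^1,\dots,v^k$ and $u^k$. Therefore

$$\langle\mathbf 1,x\rangle\le\max_{1\le j\le k}\langle v^j,x\rangle\le\sum_{j=1}^k|\langle h^j,x\rangle|\le\sqrt{k/\omega}\,\|x\|_H .$$

By (5.1), $F(x^k)-F(x^*)\ge n/2-k/(2\omega)=n/2-144k^5\ge n/4$. □

On all of these instances $\|H\|\le\operatorname{tr}H\le2n$ and $\|x^*\|_\infty\le3$, and a product with $H$ is a difference of two gradients. Algorithm 3.7 with $L=2n$ and $R=3$ therefore reaches gap $n/8$ after polylogarithmically many gradient evaluations, with high probability. A deterministic method needs $\Omega(n^{1/5})$ evaluations in the worst case.

**6. Conclusion.** We have shown that the Lipschitz constant on the optimal support controls the global complexity of separable composite problems, up to logarithmic factors. This gives an a priori bound of the kind suggested by the local constants of [25]. It requires randomization, and so it cannot be obtained by a sharper analysis of deterministic backtracking.

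Our contribution is theoretical. The logarithmic factors are large, and we have not tested the method numerically. Reducing these factors, and extending the result to nonseparable terms such as the nuclear norm, remain open.
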